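# No Room to Disagree: Uncertainty Estimation with GELU Classifiers Inverts OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles and Bayesian model averages are trusted to detect out-of-distribution (OOD) inputs because their members are expected to agree on familiar data and to disagree elsewhere. For ReLU classifiers, the resulting uncertainty is known to settle at some level far from the data. That result does not say whether the level is low, and it does not cover smooth activations.

We prove that smooth classifiers with a fixed architecture and bounded weights cannot behave as expected. The difference between two such networks at any input is at most their in-distribution difference times a fixed polynomial in the norm of the input. For GELU and similar activations, softmax saturation outweighs this polynomial and reverses the detector. If the members agree closely enough in distribution, then along directions in which one class leads, the AUROC of the common uncertainty metrics tends to **zero** exponentially with distance. This holds for any ensemble size and training method, and for exact Bayesian inference under a prior of bounded support. For ReLU networks, these statements are false.

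## 1 Introduction

A classifier deployed in a hospital will eventually meet a patient unlike those it was trained on, or a measurement recorded in the wrong unit. A common safeguard is to evaluate several networks and raise an alarm when they disagree. In experiments on medical data, this safeguard often fails (Ulmer et al., 2020).

Ulmer and Cinà (2021) proposed an explanation: when one feature is scaled to infinity, four standard uncertainty metrics of a ReLU ensemble converge to fixed values. Convergence alone does not imply failure, since an ensemble whose uncertainty converges to its maximum is an excellent detector. Accordingly, they ask how the limiting level depends on the diversity of the members. They also ask what happens for GELU activations, for other metrics, and for discrete features.

Behind these questions lies a more basic one: *can networks that agree on the data be made to disagree far away from it?* We show that the answer depends on the smoothness of the activation. Our contributions are the following:

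1. We prove an extrapolation inequality for smooth architectures, including transformers (Theorem 1). Disagreement at any input is bounded *linearly* by in-distribution disagreement, with a factor that grows only *polynomially* with distance. The in-distribution disagreement may be measured on a finite sample or on ordinal features.
2. For GELU-like networks, we bound the limiting level of uncertainty by the in-distribution diversity (Proposition 1). We then prove that two families of metrics, containing all four standard ones, rank far-away inputs as more certain than in-distribution inputs (Theorem 2). The distance at which this happens depends neither on the ensemble nor on the sample size.
3. We show that ReLU ensembles escape both theorems, and that GELU ensembles can escape only through growing weights (Propositions 2 and 3).

Piecewise linearity is therefore not what makes failure unavoidable. The impossibility suggested for ReLU networks holds for their smooth replacements.

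## 2 Related Work

Hein et al. (2019) showed that a single ReLU network becomes arbitrarily confident along typical rays. Ulmer and Cinà (2021) extended the analysis to deep ensembles (Lakshminarayanan et al., 2017), MC Dropout (Gal and Ghahramani, 2016) and related methods. Kristiadi et al. (2020) showed that Gaussian approximate posteriors keep the limiting confidence below one. None of these results compares OOD scores with in-distribution scores, which is what determines detection.

Other work questions whether Bayesian uncertainty suits OOD detection (D'Angelo and Henning, 2021) or studies the collapse of ensemble diversity (Kirsch, 2024; Vieira et al., 2026). Several methods explicitly encourage disagreement away from the data (Pagliardini et al., 2023; de Mathelin et al., 2023). Our results apply to the output of any such method.

Transfer inequalities without a bounded density ratio are known for polynomials (Kalavasis et al., 2024) and for regular parametric models (Ge et al., 2024). Neural networks are generally neither. Yamazaki et al. (2007) study Bayesian asymptotics under distribution shift.

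Our proofs borrow three ideas. The factorization in Lemma 2 is the standard form of singular learning theory (Watanabe, 2009). On bounded sets of inputs, inequalities like ours follow from it, and they are classical for analytic families (Françoise and Yomdin, 1997). The count $2W+1$ in Theorem 1 goes back to Sontag (2002), whose conclusion is exact identifiability without a stability estimate. Proposition 3 uses the ideal-chain method of Novikov and Yakovenko (1999). To our knowledge, the growth bound on unbounded inputs, its finite-sample form and the inversion theorem are new.

## 3 Preliminaries

### 3.1 Notation

Inputs lie in $\mathbb R^D$, there are $C\ge2$ classes, and $|\cdot|$ is the Euclidean norm. A classifier with $W$ parameters has logits $f_\theta(x)\in\mathbb R^C$ and prediction $p_\theta(x)=\operatorname{softmax}f_\theta(x)$. We always subtract the mean from the logits, which leaves $p_\theta$ unchanged.

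Parameters range over $\Theta=[-B,B]^W$. Under weight decay, all parameters with objective below a fixed value lie in such a box. For an input distribution $\mu$, we write
$$\Delta_{\theta,\theta'}=f_\theta-f_{\theta'},\qquad d_\mu(\theta,\theta')=\|\Delta_{\theta,\theta'}\|_{L^2(\mu)}.$$

An *ensemble* is any probability measure $\pi$ on $\Theta$. This includes finite ensembles, MC Dropout and posteriors. Expectations $\mathbb E$ are over independent $\theta,\theta'\sim\pi$, and $\bar p=\mathbb E\,p_\theta$.

The letter $A\ge1$ denotes a constant that may change from line to line. It may depend on the architecture, $B$ and $\mu$, but never on the parameters, the ensemble or the input point.

### 3.2 Out-of-Distribution Data

In-distribution inputs follow $\mu$ and OOD inputs follow $\nu$. For independent $x\sim\mu$ and $x'\sim\nu$, an uncertainty score $U$ has
$$\operatorname{AUROC}(U;\nu)=\Pr[U(x')>U(x)]+\tfrac12\Pr[U(x')=U(x)].$$
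A perfect detector attains $1$, guessing attains $1/2$, and a reversed ranking attains $0$. The shift studied by Ulmer and Cinà multiplies feature $d$ of $x\sim\mu$ by $\alpha$. We denote the resulting distribution by $\nu_{d,\alpha}$.

### 3.3 Uncertainty Metrics

The four standard metrics are based on the maximum probability, predictive entropy, class variance and mutual information:
$$U_{\max}=1-\max_c\bar p_c,\quad U_{\rm ent}=\mathbb H[\bar p],\quad U_{\rm var}=\tfrac1C\,\mathbb E|p_\theta-\bar p|^2,\quad U_{\rm mi}=\mathbb E\,\mathrm{KL}(p_\theta\|\bar p).$$

They belong to two larger families.

- A *confidence score* is a continuous function of $\bar p$ that vanishes at the vertices of the simplex and is positive in its interior.
- A *disagreement score* lies between fixed positive multiples of $U_{\rm var}$ and $U_{\rm mi}$.

We measure the *diversity* of an ensemble by $I=\int U_{\rm mi}\,d\mu$. We also write
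$$V(x)=\mathbb E|\Delta_{\theta,\theta'}(x)|^2,\qquad s^2=\int V\,d\mu,\qquad \Lambda(t)=t\log(eC/t).$$
The following comparisons are proved in Appendix A.1.

**Lemma 1 (Comparison of metrics).** *Let $f$ be continuous in $(\theta,x)$.*

1. *$U_{\rm var}\le U_{\rm mi}\le U_{\rm ent}\le\Lambda(U_{\max})$.*
2. *$\mathrm{KL}(p_\theta(x)\|p_{\theta'}(x))\le|\Delta_{\theta,\theta'}(x)|^2$. If the same class leads all others by at least $m$ in both logit vectors, the bound improves by the factor $Ce^{-m}$.*
3. *If $\mu$ has bounded support, then on that support all class probabilities are at least $1/A$, and $|\Delta_{\theta,\theta'}|\le A|p_\theta-p_{\theta'}|$. Moreover, $V/A\le U_{\rm var}\le U_{\rm mi}\le V$ there, so $s^2/A\le I\le s^2$.*

### 3.4 Additional Definitions

**Definition 1.** A map is *tempered* if it is real-analytic and each of its partial derivatives, including the map itself, grows at most polynomially. A classifier is *smooth* if $(\theta,x)\mapsto f_\theta(x)$ is tempered.

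By the chain rule, compositions of tempered maps are tempered. Examples are polynomials, GELU, SiLU, softplus, tanh, softmax, and layer normalization with a positive stabilizer. Convolutional networks and transformers built from these components are thus smooth. They are also definable in an o-minimal structure (Speissegger, 1999; Bareilles et al., 2025), which we use only for ordinal features.

**Definition 2.** A *GELU-like network* is a fully connected network with biases, of any depth and widths, whose activation $\sigma$ is tempered and satisfies $\sup_z|\sigma(z)-\max(z,0)|<\infty$. Its *limit network* $f^\infty_\theta$ has the same weights, ReLU activations and no biases. A unit vector $v$ is *$\gamma$-decisive* for $\theta$ if one coordinate of $f^\infty_\theta(v)$ exceeds all others by at least $\gamma$.

GELU, SiLU and softplus all qualify. Decisiveness plays the role of the no-ties assumptions of Hein et al. and of Ulmer and Cinà. If the last hidden layer of $f_\theta^\infty$ is nonzero at $v$, then $v$ is $\gamma$-decisive for some $\gamma>0$ for almost all output weights.

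## 4 Agreement of Predictions on OOD

We first show that agreement on the data propagates to the whole feature space. Analyticity alone gives this for *exact* agreement, which is not enough. As members approach each other, their in-distribution scores shrink too. We must therefore control the *ratio* of the two disagreements, even near parameters at which neurons merge or vanish.

The next lemma separates the size of a difference from its shape. Throughout, we exclude the trivial case in which $f_\theta$ does not depend on $\theta$.

**Lemma 2 (Size and shape of differences).** *Let $f$ be smooth. There are an integer $q\ge1$ and finitely many charts $(\chi,\beta,h)$, consisting of a multi-index $\beta$ and analytic maps*
$$\chi:(-2,2)^{2W}\to\mathbb R^{2W},\qquad h:(-2,2)^{2W}\times\mathbb R^D\to\mathbb R^C,$$
*with the following properties.*

1. *The sets $\chi([-1,1]^{2W})$ cover $\Theta\times\Theta$.*
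2. *$\Delta_{\chi(u)}(x)=u^\beta h(u,x)$ for all $u$ and $x$.*
3. *No function $h(u,\cdot)$ vanishes identically.*
4. *$|h(u,x)|\le A(1+|x|)^q$ for all $u\in[-1,1]^{2W}$ and $x\in\mathbb R^D$.*

The proof is in Appendix A.2. Resolution of singularities extracts the monomial $u^\beta$ on a bounded set of inputs, and analyticity extends the factorization to all inputs. Dividing by the monomial costs only finitely many derivatives in the parameters, and each of these grows polynomially in $x$.

**Theorem 1 (Agreement extrapolates).** *Let $f$ be smooth, and suppose that one of the following holds.*

- *(a) $\mu$ is not singular with respect to Lebesgue measure.*
- *(b) $\mu$ is uniform on $n\ge2W+1$ points, chosen outside a null subset of $\mathbb R^{nD}$.*
- *(c) $f$ is definable in an o-minimal structure, and $\mu$ gives positive mass to every point of $\{0,\dots,M\}^D$, where $M$ depends only on $f$ and $B$.*

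*Then for all $\theta,\theta'\in\Theta$ and all $x\in\mathbb R^D$,*
$$|f_\theta(x)-f_{\theta'}(x)|\le A\,(1+|x|)^q\,d_\mu(\theta,\theta').\tag{1}$$

*Proof.* In each case, no $h(u,\cdot)$ with $u\in[-1,1]^{2W}$ vanishes $\mu$-almost everywhere. In case (a), this holds because the zero set of a nonzero analytic function is Lebesgue null. Cases (b) and (c) are treated in Appendix A.3.

By Fatou's lemma, $u\mapsto\|h(u,\cdot)\|_{L^2(\mu)}$ is lower semicontinuous. It is therefore at least $1/A$ on the compact cube. For $(\theta,\theta')=\chi(u)$, we obtain $d_\mu(\theta,\theta')\ge|u^\beta|/A$. Parts 2 and 4 of Lemma 2 now give (1). ∎

We call $\mu$ *rich* if it satisfies (a), (b) or (c). Theorem 1 requires neither identifiable parameters nor a nonsingular Fisher information. One consequence concerns generalization under covariate shift.

**Corollary 1.** *Let $f$ be smooth and let $\mu$ be rich with bounded support. For all $\theta^*,\theta\in\Theta$ and every distribution $\nu$,*
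$$\int\mathrm{KL}(p_{\theta^*}\|p_\theta)\,d\nu\le A\int(1+|x|)^{2q}d\nu\cdot\int\mathrm{KL}(p_{\theta^*}\|p_\theta)\,d\mu.$$

*Proof.* Combine (1) with parts 2 and 3 of Lemma 1 and Pinsker's inequality. ∎

If $\theta^*$ generates the labels, the two divergences are the excess log-losses under $\nu$ and $\mu$. The supports of these distributions may be disjoint.

The right side of (1) grows with $|x|$, so by itself it does not control the limit along a ray. For GELU-like networks, that limit is already visible at a finite distance.

**Lemma 3 (Agreement in the limit).** *Let $f$ be GELU-like and let $\mu$ be rich. Then $|f_\theta-f_\theta^\infty|\le A$ everywhere. Moreover, for $\gamma\in(0,1]$ there is a threshold $\varepsilon_\gamma=(\gamma/A)^q$ with the following property. If $v$ is $\gamma$-decisive for $\theta^\circ$ and $d_\mu(\theta,\theta^\circ)\le\varepsilon_\gamma$, then $v$ is $\gamma/2$-decisive for $\theta$, with the same leading class.*

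*Proof.* Removing the biases of one layer and replacing $\sigma$ by ReLU changes its output by a bounded amount. Since ReLU is Lipschitz, induction over the layers gives the first claim.

The limit network is positively homogeneous. Applying (1) at $tv$ with $t\ge1$ therefore gives, for a fixed constant $A_0\ge1$,
$$|f_\theta^\infty(v)-f_{\theta^\circ}^\infty(v)|\le A_0/t+A_0t^{q-1}d_\mu(\theta,\theta^\circ).$$
Take $t=8A_0/\gamma$ and $\varepsilon_\gamma=(\gamma/(8A_0))^q$. The right side is then at most $\gamma/4$, so each gap between two coordinates changes by at most $\gamma/2$. ∎

## 5 Inversion of Uncertainty Estimation Metrics

We now pass from pairs of networks to ensembles. Our first result relates the limiting level of uncertainty to diversity and places no restriction on the ensemble.

**Proposition 1 (Level of uncertainty in the limit).** *Let $f$ be GELU-like and let $\mu$ be rich with bounded support. For every ensemble, point $x$, unit vector $v$ and $\gamma\in(0,1]$,*
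$$\limsup_{t\to\infty}U_{\max}(x+tv)\le\pi\{\theta:v\text{ is not }\gamma\text{-decisive for }\theta\}+A\gamma^{-2q}I.$$

*Proof.* We have $U_{\max}\le1-|\bar p|^2=\mathbb E[1-\langle p_\theta,p_{\theta'}\rangle]$. Suppose that $v$ is $\gamma$-decisive for $\theta$ and that $d_\mu(\theta,\theta')\le\varepsilon_\gamma$. By Lemma 3, both predictions tend to the same vertex of the simplex, so the integrand tends to zero. By Markov's inequality and Lemma 1, the condition on $d_\mu$ fails with probability at most $s^2/\varepsilon_\gamma^2\le A\gamma^{-2q}I$. The reverse Fatou lemma concludes the proof. ∎

Part 1 of Lemma 1 transfers this bound to the other three metrics. Away from ties, every bit of uncertainty in the limit must be paid for with disagreement on the data.

A low level could still be detected by lowering the threshold, so we next compare OOD scores with in-distribution scores. For the rest of this section, $f$ is GELU-like and $\mu$ has a bounded density with bounded support. We fix $\gamma\in(0,1]$ and allow constants to depend on $\gamma$ and on the score. For a reference network $\theta^\circ\in\Theta$, let
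$$\tau=\pi\{\theta:d_\mu(\theta,\theta^\circ)>\varepsilon_\gamma\}$$
be the mass of members that stray from it in distribution.

**Lemma 4 (Scores on OOD data are small).** *Suppose that $\tau\le1/2$ and that $x/|x|$ is $\gamma$-decisive for $\theta^\circ$. Then*
$$U_{\max}(x)\le Ae^{-\gamma|x|/2}+\tau,\qquad U_{\rm mi}(x)\le Ae^{-\gamma|x|/4}s^2+\Lambda(\tau).$$

*Proof.* Let $\pi^\circ$ be $\pi$ conditioned on the members that do not stray. By Lemma 3, all of them have the same leading class at $x$, with a lead of at least $\gamma|x|/2-A$. This gives the first bound.

For the second, apply the chain rule for mutual information to the indicator of straying. With $\mathbb H_2$ the binary entropy,
$$U_{\rm mi}\le\mathbb H_2(\tau)+\tau\log C+U_{\rm mi}^\circ\le\Lambda(\tau)+U_{\rm mi}^\circ,$$
where $U^\circ_{\rm mi}$ is the mutual information of $\pi^\circ$. By convexity of the divergence, part 2 of Lemma 1 and (1),
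$$U^\circ_{\rm mi}(x)\le\mathbb E^\circ\,\mathrm{KL}(p_\theta\|p_{\theta'})\le Ae^{-\gamma|x|/2}(1+|x|)^{2q}\,\mathbb E^\circ d_\mu(\theta,\theta')^2.$$
The last expectation is at most $s^2/(1-\tau)^2\le4s^2$. Half of the exponential absorbs the polynomial. ∎

**Lemma 5 (Scores on familiar data are rarely small).** *There is $\kappa\in(0,1]$ such that every ensemble with $s>0$ satisfies*
$$\mu\{x:V(x)\le\delta s^2\}\le A\delta^\kappa\qquad\text{for all }\delta>0.$$

The proof is in Appendix A.4. It uses the fact that the shapes $h(u,\cdot)$ form a compact family of nonzero analytic functions. Both lemmas contain the same factor $s^2$, which cancels when we combine them.

**Theorem 2 (Inversion of the ranking).** *Let $\theta^\circ\in\Theta$, and let $\pi$ be any ensemble with $I>0$. Let $\nu$ be any distribution on points $x$ such that $|x|\ge R$ and $x/|x|$ is $\gamma$-decisive for $\theta^\circ$. Then every confidence score and every disagreement score, in particular*

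1. *the maximum probability score,*
2. *class variance,*
3. *predictive entropy,*
4. *mutual information,*

*satisfies*
$$\operatorname{AUROC}(U;\nu)\le A\Big(e^{-\gamma R/4}+\frac{\Lambda(\tau)}{I}\Big)^{\kappa}.$$
*The constants do not depend on $\pi$, $\theta^\circ$, $\nu$ or $R$. If no member strays, the AUROC is at most $Ae^{-\kappa\gamma R/4}$.*

*Proof.* Let $b$ denote the expression in parentheses. Since $I\le\log C$, we have $\tau\le\Lambda(\tau)\le b\log C$. By enlarging $A$, we may assume that $b$ is below any fixed positive constant. In particular, we may assume $\tau\le1/2$.

Let $U$ be a disagreement score. Lemma 4 and $I\le s^2$ give $U\le Abs^2$ on the OOD points. Lemma 1 gives $U\ge V/A$ on the support of $\mu$. By Lemma 5,
$$\operatorname{AUROC}(U;\nu)\le\mu\{V\le Abs^2\}\le Ab^\kappa.$$

Now let $U$ be a confidence score. On the support of $\mu$, the vector $\bar p$ stays in a fixed compact subset of the interior of the simplex, so $U\ge1/A$. On the OOD points, Lemma 4 places $\bar p$ within $Ab$ of a vertex. For small $b$, continuity makes every OOD score smaller than every in-distribution score, and the AUROC is zero. ∎

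The excluded case $I=0$ is no better: by (1), all disagreement scores then vanish on the whole feature space. Two special cases of Theorem 2 are proved in Appendix A.5.

**Corollary 2 (Scaling one feature).** *Suppose that $I>0$, that $\tau=0$, and that both directions $\pm e_d$ of feature $d$ are $2\gamma$-decisive for $\theta^\circ$. Then*
$$\operatorname{AUROC}(U;\nu_{d,\alpha})\le A\,\frac{\log\alpha}{\alpha}\qquad\text{for all }\alpha\ge2.$$

**Corollary 3 (Exact Bayesian inference).** *Let the prior have a density on $\Theta$ that is bounded above and away from zero. Let the data be i.i.d. with inputs from $\mu$. Suppose that all minimizers of the expected log-loss over $\Theta$ compute the same function $f_{\theta^\circ}$, as is the case when a network in $\Theta$ generates the labels. Then there is $c>0$ such that, almost surely and for all large $n$, the exact posterior after $n$ observations satisfies*
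$$\operatorname{AUROC}(U;\nu)\le A\big(e^{-\gamma R/4}+e^{-cn}\big)^\kappa$$
*simultaneously for all $R$ and $\nu$ as in Theorem 2.*

The network may have any number of redundant neurons. The failure thus cannot be attributed to approximate inference or to a small ensemble.

## 6 Synthetic Examples

The following constructions show what the assumptions are needed for. The first uses neurons that are inactive on the data, in the spirit of Kristiadi et al. (2021).

**Proposition 2 (ReLU ensembles can hide their diversity).** *Let $g$ be a ReLU network and let $M>0$. There is an ensemble of $C$ ReLU networks with the following properties.*

1. *All members equal $g$ on $[-M,M]^D$.*
2. *$U_{\rm mi}>0$ everywhere outside this cube.*
3. *All four metrics tend to their largest possible values as $|x|\to\infty$.*

*For GELU networks, the third property can be achieved with members within $\varepsilon$ of $g$ on the cube, using weights of size $O(\sqrt{\log(1/\varepsilon)})$.*

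*Proof.* Let
$$\psi(x)=\sum_{d=1}^D\big[\max(x_d-M,0)+\max(-x_d-M,0)\big].$$
This function is computed by $2D$ additional neurons in the first hidden layer and passed on by one additional neuron in each later one. It vanishes on the cube, is positive outside, and is at least $\|x\|_1-DM$.

Let member $c$ add $a\psi$ to the $c$-th logit of $g$. The first two properties follow. Since $g$ grows at most linearly, a large fixed $a$ makes member $c$ certain of class $c$ as $|x|\to\infty$. This gives the third property.

For GELU, replace each term $\max(\pm x_d-M,0)$ by $\sigma(T(\pm x_d-M-1))/T$ with $T\ge1$. On the cube, this is at most $e^{-T^2/2}$ in absolute value. Passing the sum through further GELU neurons does not increase its absolute value, and its limit network is still $\|x\|_1$. Taking $T$ of order $\sqrt{\log(1/\varepsilon)}$ proves the claim. ∎

For data inside the cube, the ReLU ensemble has $I=0$, and mutual information detects every point outside it. The GELU ensemble imitates this with growing weights. The next result, proved in Appendix A.6, shows that polylogarithmic growth is also necessary.

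**Proposition 3 (The price of hidden diversity).** *Fix a fully connected architecture with GELU, SiLU or softplus activations. There is $k$ such that the following holds for all $B\ge2$ and $\theta,\theta'\in[-B,B]^W$. If $|\Delta_{\theta,\theta'}|\le\varepsilon$ on the unit ball, then*
$$|\Delta_{\theta,\theta'}(x)|\le\varepsilon\exp\big((B(1+|x|))^k\big)\qquad\text{for all }x.$$
*If, in addition, $|f^\infty_\theta(v)-f^\infty_{\theta'}(v)|\ge\gamma$ for some unit vector $v$ and $\gamma\in(0,1]$, then*
$$\log(1/\varepsilon)\le(4B^{k+1}/\gamma)^k.$$

Finally, the exponent $q$ must grow with the width, although each network grows only linearly. Choose $a\ne0$ such that $\sum_{j=1}^Na_jj^l=0$ for $0\le l\le N-2$, and let $F(t)=\sum_ja_j\operatorname{GELU}(jt)$. Then $F$ vanishes to order at least $N-1$ at zero. It is not identically zero, because GELU has infinitely many nonzero Taylor coefficients, while $\sum_j a_jj^l\ne0$ for large $l$.

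The width-$N$ network $F(\delta x_1)$ has size $O(\delta^{N-1})$ on bounded data, but constant size at a distance of order $1/\delta$. Comparing it with the zero network in (1) gives $q\ge N-1$.

## 7 Discussion

For a fixed smooth architecture with bounded weights, disagreement far from the data cannot be chosen independently of disagreement on it. For GELU-like networks, making the members agree on the data eventually reverses the detector. Anchoring, repulsive objectives and training on outliers cannot avoid this while the weights stay bounded and the members agree. Proposition 3 is consistent with methods that obtain diversity by deliberately enlarging the weights (de Mathelin et al., 2023).

These results have clear limits. Our proof does not compute $A$ or $q$, and Section 6 shows that they are necessarily unfavorable. The exponent grows with the width, and $\varepsilon_\gamma$ can be as small as $e^{-cB^2}$. We therefore do not claim that a given trained ensemble has already crossed this threshold. Closeness is used in Lemma 4 only to make the members share a leading class, and that property can be checked directly on their limit networks.

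Theorem 2 also excludes tied directions. It does not cover architectures whose final normalization keeps the logits bounded, although Theorem 1 does. For discrete data, Theorem 1 and Proposition 1 cover ordinal features with sufficiently many levels, but not categorical features with few. Some richness assumption is necessary, since exact linear dependencies leave weights undetermined (Izmailov et al., 2021).

Two questions remain open. One is whether Corollary 3 holds for untruncated Gaussian priors, which can reach the slowly growing weights of Proposition 2. The other is whether scores that do not saturate, such as the variance of the logits, restore the correct ranking for trained ensembles.

## References

- G. Bareilles, A. Gehret, J. Aspman, J. Lepšová, J. Mareček. Deep learning as the disciplined construction of tame objects. arXiv:2509.18025, 2025.
- E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
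- F. D'Angelo, C. Henning. On out-of-distribution detection with Bayesian neural networks. arXiv:2110.06020, 2021.
- A. de Mathelin, F. Deheeger, M. Mougeot, N. Vayatis. Deep anti-regularized ensembles provide reliable out-of-distribution uncertainty quantification. Preprint, 2023.
- J.-P. Françoise, Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146, 1997.
- Y. Gal, Z. Ghahramani. Dropout as a Bayesian approximation. *ICML*, 2016.
- J. Ge, S. Tang, J. Fan, C. Ma, C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. *ICLR*, 2024.
- M. Hein, M. Andriushchenko, J. Bitterwolf. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. *CVPR*, 2019.
- H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.
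- P. Izmailov, P. Nicholson, S. Lotfi, A. G. Wilson. Dangers of Bayesian model averaging under covariate shift. *NeurIPS*, 2021.
- A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. Preprint, 2024.
- A. Kirsch. (Implicit) ensembles of ensembles: Epistemic uncertainty collapse in large models. arXiv:2409.02628, 2024.
- A. Kristiadi, M. Hein, P. Hennig. Being Bayesian, even just a bit, fixes overconfidence in ReLU networks. *ICML*, 2020.
- A. Kristiadi, M. Hein, P. Hennig. An infinite-feature extension for Bayesian ReLU nets that fixes their asymptotic overconfidence. *NeurIPS*, 2021.
- B. Lakshminarayanan, A. Pritzel, C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.
- D. Novikov, S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49, 1999.
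- M. Pagliardini, M. Jaggi, F. Fleuret, S. P. Karimireddy. Agree to disagree: Diversity through disagreement for better transferability. *ICLR*, 2023.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
- D. Ulmer, G. Cinà. Know your limits: Uncertainty estimation with ReLU classifiers fails at reliable OOD detection. *UAI*, 2021.
- D. Ulmer, L. Meijerink, G. Cinà. Trust issues: Uncertainty estimation does not enable reliable OOD detection on medical tabular data. *ML4H*, 2020.
- P. C. Vieira, P. Ribeiro, V. Borovitskiy. Do deep ensembles actually capture uncertainty in graph neural networks? arXiv:2605.22593, 2026.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.
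- K. Yamazaki, M. Kawanabe, S. Watanabe, M. Sugiyama, K.-R. Müller. Asymptotic Bayesian generalization error when training and test distributions are different. *ICML*, 2007.

## A Additional Proofs

### A.1 Proof of Lemma 1

For part 1, Pinsker's inequality gives $U_{\rm var}\le(2/C)U_{\rm mi}$. Mutual information is at most entropy. The last inequality is Fano's, together with $\mathbb H_2(t)\le t\log(e/t)$.

For part 2, let $a,a'$ be the two logit vectors and let $r_t=\operatorname{softmax}(a+t(a'-a))$. Taylor's formula for log-sum-exp gives
$$\mathrm{KL}(r_0\|r_1)=\int_0^1(1-t)\operatorname{Var}_{j\sim r_t}(a'_j-a_j)\,dt.$$
For any class $c$, centering at $a'_c-a_c$ bounds the variance by $2|a'-a|^2(1-r_{t,c})$. This proves the first claim. If $c$ leads by $m$ at both endpoints, then it does so along the whole segment, and $1-r_{t,c}\le Ce^{-m}$.

For part 3, the logits are bounded on $\Theta\times\operatorname{supp}\mu$, so the probabilities are at least $1/A$. The centered logits equal $\log p_\theta$ minus its mean, which is a Lipschitz function of $p_\theta$ in this range. The lower bound on $U_{\rm var}$ follows from $U_{\rm var}=(2C)^{-1}\mathbb E|p_\theta-p_{\theta'}|^2$. Finally, convexity and part 2 give $U_{\rm mi}\le\mathbb E\,\mathrm{KL}(p_\theta\|p_{\theta'})\le V$. ∎

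### A.2 Proof of Lemma 2

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1988, Corollary 4.9).

*Let $K$ be real-analytic on $\mathbb R^k$ and not identically zero. Then there is a proper surjective analytic map from a $k$-dimensional analytic manifold to $\mathbb R^k$ with this property: near each point, in suitable coordinates, the pull-back of $K$ is a monomial times a nowhere vanishing analytic function.*

Apply this to
$$K(w)=\int_{[0,1]^D}|\Delta_w(x)|^2dx,\qquad w=(\theta,\theta')\in\mathbb R^{2W}.$$
This function is analytic. It is not identically zero, by the identity theorem in $x$ and because $f_\theta$ depends on $\theta$.

The preimage of $\Theta\times\Theta$ is compact. After rescaling coordinates, we obtain finitely many maps $\chi$ that satisfy part 1 and
$$K(\chi(u))=u^{2\beta}k(u),\qquad k>0\text{ on }(-2,2)^{2W}.$$
The exponents are even because $K\ge0$.

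Put $F(u,x)=\Delta_{\chi(u)}(x)$. We claim that $\partial_{u_j}^lF=0$ whenever $u_j=0$ and $l<\beta_j$. Suppose that this fails for some $x\in[0,1]^D$, and take the smallest such $l$. For suitable values of the other coordinates of $u$, Taylor's formula gives
$$K(\chi(u))=u_j^{2l}\big(c+O(u_j)\big)\qquad\text{with }c>0.$$
This contradicts $K(\chi(u))=O(u_j^{2\beta_j})$. The claim therefore holds on $[0,1]^D$, and by the identity theorem it holds for all $x\in\mathbb R^D$.

Let $T_j$ be the identity if $\beta_j=0$, and otherwise let
$$(T_jF)(u,x)=\int_0^1\frac{(1-t)^{\beta_j-1}}{(\beta_j-1)!}\,(\partial_{u_j}^{\beta_j}F)(u_1,\dots,tu_j,\dots,u_{2W},x)\,dt.$$
Taylor's formula gives $F=u_j^{\beta_j}T_jF$. The operator $T_j$ preserves analyticity and the orders of vanishing on the other coordinate hyperplanes. Hence $h=T_1\cdots T_{2W}F$ satisfies part 2.

We have $\int_{[0,1]^D}|h(u,x)|^2dx=k(u)$ when all $u_j\ne0$, and by continuity for all $u$. This proves part 3.

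Finally, for $u\in[-1,1]^{2W}$,
$$|h(u,x)|\le\max_{u'\in[-1,1]^{2W}}|\partial_u^\beta F(u',x)|.$$
By the chain rule, $\partial_u^\beta F$ is a finite combination of parameter derivatives of $f$, evaluated at bounded parameters and with bounded coefficients. Since $f$ is tempered, part 4 follows. ∎

### A.3 Cases (b) and (c) of Theorem 1

**Case (b).** Fix a chart and suppose that $h(u,x_i)=0$ for $i=1,\dots,n$. The function $h(u,\cdot)$ vanishes to finite order at each $x_i$. Hence some $x$-derivative $g_i$ of a component of $h$, possibly of order zero, satisfies
$$g_i(u,x_i)=0,\qquad\nabla_xg_i(u,x_i)\ne0.$$
There are countably many choices of $(g_1,\dots,g_n)$. For each choice, these conditions define a submanifold of the space of $(u,x_1,\dots,x_n)$ of dimension $2W+nD-n<nD$. Its projection to $\mathbb R^{nD}$ is null. Outside the union of these null sets over all charts, no $h(u,\cdot)$ vanishes at all $n$ points.

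**Case (c).** Fix $u$, and differentiate $F=u^\beta h$ exactly $\beta_j$ times in each coordinate with $u_j=0$. This expresses $h(u,\cdot)$ as a finite linear combination of parameter derivatives of $\Delta$, so $h(u,\cdot)$ is definable.

A definable subset of $\mathbb R$ is a finite union of points and intervals. Thus a definable analytic function on $\mathbb R$ that vanishes on $\mathbb N$ is zero. Applying this one coordinate at a time shows that $h(u,\cdot)$ cannot vanish on all of $\mathbb N^D$.

The sets of $u$ for which $h(u,\cdot)$ is nonzero somewhere on $\{0,\dots,M\}^D$ are open, increase with $M$, and cover $[-1,1]^{2W}$. By compactness, a single $M$ works for all $u$ and all charts. ∎

### A.4 Proof of Lemma 5

We first record a standard estimate. Suppose that $|g^{(k)}|\ge b>0$ on a compact interval, with $k\ge1$, and that $\{|g|\le\delta\}$ has length $\ell$. This set contains $k+1$ points at mutual distances at least $\ell/(k+1)$. Their divided difference equals $g^{(k)}(\xi)/k!$ for some $\xi$, so
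$$b/k!\le(k+1)\,\delta\,\big((k+1)/\ell\big)^k.$$
Thus $\ell$ is at most a constant times $(\delta/b)^{1/k}$.

Now fix a chart. At each point of $[-1,1]^{2W}\times\operatorname{supp}\mu$, some component of $h$ has a nonzero derivative of some order $k\ge0$ along some direction in $x$. This derivative stays bounded away from zero on the product of a neighborhood in $u$ and a ball in $x$.

If $k=0$, small sublevel sets miss this ball. Otherwise, apply the estimate above on parallel lines and use Fubini's theorem. A finite subcover and the bounded density of $\mu$ give $\kappa\in(0,1]$ such that
$$\mu\{|h(u,\cdot)|^2\le\delta\}\le A\delta^\kappa$$
uniformly in $u$ and in the chart.

Since $\mu$ has bounded support, $d_\mu(\chi(u))\le A|u^\beta|$. Every pair with $d_\mu(\theta,\theta')>0$ therefore satisfies
$$\mu\{|\Delta_{\theta,\theta'}|^2\le2\delta\,d_\mu(\theta,\theta')^2\}\le A\delta^\kappa.\tag{2}$$

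Let $\omega$ be the probability measure on pairs with density $d_\mu^2/s^2$ relative to $\pi\otimes\pi$. Then
$$V(x)/s^2\ge\mathbb E_\omega\big[|\Delta_{\theta,\theta'}(x)|^2/d_\mu(\theta,\theta')^2\big].$$
If $V(x)\le\delta s^2$, Markov's inequality shows that $x$ belongs to the set in (2) with $\omega$-probability at least $1/2$. Integrating over $x$ and applying (2) proves the lemma. ∎

### A.5 Proofs of Corollaries 2 and 3

**Corollary 2.** Let $t=A_1(\log\alpha)/\alpha$ for a large constant $A_1$. If $|x_d|\ge t$, the scaled point has norm at least $\alpha t$. Its other coordinates are bounded, so its direction is within $A/(\alpha t)$ of $e_d$ or $-e_d$. Since the limit network is Lipschitz, this direction is $\gamma$-decisive once $A_1$ is large.

By Theorem 2, these points contribute at most $Ae^{-\kappa\gamma\alpha t/4}\le A/\alpha$ to the AUROC. The remaining points have probability $\mu\{|x_d|<t\}\le At$. ∎

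**Corollary 3.** Let $\mathcal L$ be the expected log-loss. By compactness and uniqueness of the optimal function, there is $\eta>0$ such that
$$\mathcal L(\theta)\ge\mathcal L(\theta^\circ)+\eta\qquad\text{whenever }d_\mu(\theta,\theta^\circ)\ge\varepsilon_\gamma.$$
The set on which $\mathcal L<\mathcal L(\theta^\circ)+\eta/4$ has positive prior mass. The log-loss is bounded and uniformly Lipschitz in $\theta$, so its empirical mean converges to $\mathcal L$ uniformly on $\Theta$, almost surely. Comparing the posterior masses of the two sets gives $\tau\le e^{-n\eta/2}$ for all large $n$.

It remains to bound $I$ from below. Condition on all parameters except the output bias $b$ of the first class. The log-likelihood is $n$-Lipschitz in $b$, and the prior density is bounded above and below. Hence the conditional posterior density of $b$ is at most $An$, and its variance is at least $1/(An^2)$.

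At every $x$, the first centered logit equals $(1-1/C)b$ plus a function of the other parameters. Thus $V(x)\ge1/(An^2)$, and Lemma 1 gives $I\ge1/(An^2)$. Consequently $\Lambda(\tau)/I\le e^{-cn}$ for some $c>0$ and all large $n$, and Theorem 2 applies. ∎

### A.6 Proof of Proposition 3

Fix a unit vector $v$ and a class $c$, and let $g(t)=\Delta_{\theta,\theta'}(tv)_c$. To each hidden neuron of the two networks, with preactivation $z$, attach the following auxiliary values:

- for GELU, the Gaussian distribution function and density at $z$;
- for SiLU, the logistic function at $z$;
- for softplus, the logistic function at $z$ and $\sigma(z)$ itself.

In each case, $\sigma(z)$ and the $z$-derivatives of the auxiliary values are polynomials in $z$ and those values.

Let $y(t)$ collect $\theta$, $\theta'$, $v$, $t$ and all auxiliary values. By induction over the layers, $y'=P(y)$ and $g=Q(y)$ for polynomials $P,Q$ that depend only on the architecture and $c$. Moreover, $|y(t)|$ is bounded by a fixed power of $B(1+|t|)$.

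By Hilbert's basis theorem, the ideals generated by the successive derivatives of $Q$ along $P$ stabilize. Hence there are $m\ge1$ and fixed polynomials $H_j$ such that
$$g^{(m)}=\sum_{j<m}H_j(y)\,g^{(j)}.$$
For $t\ge0$, the vector $G=(g,\dots,g^{(m-1)})$ therefore satisfies $|G'|\le\lambda(t)|G|$, where $\lambda(t)=(B(1+t))^{k_0}$ for a fixed $k_0$. Grönwall's inequality gives
$$|g(t)|\le e^{t\lambda(t)}|G(0)|.\tag{3}$$

We next bound $G(0)$. Let $0<r\le1/\lambda(1)$. By equivalence of norms on polynomials, the Taylor polynomial of $g$ of degree $m-1$ has supremum at least $c_mr^{m-1}|G(0)|$ on $[0,r]$, for some $c_m\in(0,1]$. On this interval $|G|\le e|G(0)|$, so the Taylor remainder is at most $e\lambda(1)r^m|G(0)|$. Choosing $r=c_m/(2e\lambda(1))$ yields
$$\varepsilon\ge\tfrac12c_mr^{m-1}|G(0)|.$$
Together with (3), this proves the first claim for sufficiently large $k$.

Increase $k$ so that also $|f_\theta-f_\theta^\infty|\le B^k$. This is possible because the induction in Lemma 3 gives a bound that is polynomial in $B$. If the limit networks differ by at least $\gamma$ at $v$, then
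$$\gamma t\le2B^k+\varepsilon\exp\big((B(1+t))^k\big)\qquad\text{for all }t\ge0.$$
Taking $t=3B^k/\gamma$ gives $1\le\varepsilon\exp\big((4B^{k+1}/\gamma)^k\big)$, which is the second claim. ∎
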